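# Stochastic Dual Averaging Based Confidence Regions beyond Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan and Liu construct two confidence regions for a stochastic variational inequality on a polyhedron, one from the average of the stochastic dual averaging (SDA) iterates and one from the last iterate. We ask on which convex sets these constructions survive. The answer depends on the order of contact between the set and its tangent space at the solution, and it differs for the two regions. With step-size $\alpha_0k^{-\beta}$, the last iterate keeps its polyhedral linear expansion if and only if the contact is of higher order than $2/\beta$. For the average the threshold is $2$. We prove the latter for every convex set when the reduced Jacobian is symmetric, and for nonsymmetric Jacobians when the contact follows a power law. No smoothness of the boundary is assumed. For contact of order $p\in(2,2/\beta)$, the last iterate has rate $k^{-1/p}$ and a non-normal limit. For $p$ slightly below $2$, the coverage of the ergodic region tends to zero.

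## 1 Introduction

Given a convex set $\mathcal C\subset\mathbb R^n$ and $f(x)=\mathbb E[F(x,\xi)]$, the stochastic variational inequality problem (SVIP) asks for $x^*\in\mathcal C$ with
$$\langle f(x^*),x-x^*\rangle\ge0\qquad\forall x\in\mathcal C.\tag{1}$$
Confidence regions for $x^*$ were first built from sample average approximation (SAA) [7]. Yan and Liu [1] build them from the variant of dual averaging [3] introduced by Duchi and Ruan [2]. Their ergodic region is centered at the averaged iterate, and their non-ergodic region at the last iterate. Both rest on a property of polyhedra: SDA reaches the optimal face in finite time and then runs as an unconstrained recursion. The same mechanism is used in [2, 4].

Duchi and Ruan show that SDA loses its optimality on the Euclidean ball, and subsequent work on nonlinear constraints has mainly used other algorithms. Davis, Drusvyatskiy and Jiang [5] prove asymptotic normality for projected and proximal methods when a smooth active manifold exists, and [6] estimates the limiting covariance. For linear objectives, Yang and Yuan [8] relate boundary geometry to the rates of SAA. To our knowledge, it has not been asked where between the polyhedron and the ball the two regions of [1] break down, or whether they break down together.

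We answer in terms of a convex function $g$ that measures how fast $\mathcal C$ leaves its tangent space at $x^*$.

- The linear expansion behind the non-ergodic region holds if and only if $g(y)=o(\|y\|^{2/\beta})$ (Theorem 2.1).
- For contact of order $p\in(2,2/\beta)$, the last iterate has rate $k^{-1/p}$ and a non-normal limit that does not depend on $\alpha_0$. For $p<2$ its exact rate is $k^{-(1-\beta)/(p-1)}$ (Theorem 2.2).
- The expansion behind the ergodic region holds if and only if $g(y)=o(\|y\|^2)$, provided the reduced Jacobian is symmetric or the contact follows a power law. In the remaining cases we give one sufficient condition and one condition for failure (Theorem 2.3).

In particular, both regions can be valid when there is no face to identify and no active manifold.

Several tools are borrowed. The function $g$ is the $\mathcal U$-Lagrangian [9] of the indicator of $\mathcal C$. The potential $V$ below is standard for dual averaging [2, 3]. Summation by parts for the average comes from [10], and measuring the dual iterate in the inverse Hessian norm comes from [11]. Non-normal stationary limits caused by a degenerate objective, rather than by the feasible set, are discussed in [17].

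Section 2 contains the limit theorems. Section 3 estimates the covariance matrices and derives the coverage probabilities. Section 4 works out the $\ell_p$ ball, and two probabilistic lemmas are proved in the Appendix.

Throughout, $c$, $K$ and the constants in $\lesssim$ and $\asymp$ are positive and deterministic. "Eventually" means almost surely (a.s.) for all $k$ beyond a finite random index. $\Pi$ denotes Euclidean projection, and $\mathbb E_k$ is expectation given $\mathcal F_k=\sigma(\xi_1,\dots,\xi_{k-1})$.

## 2 Asymptotic normality

Let $\xi_1,\xi_2,\dots$ be iid and let $\alpha_k=\alpha_0k^{-\beta}$ with $\alpha_0>0$ and $\beta\in(\frac12,1)$. Starting from $z_0=0$, SDA computes
$$x_k=\Pi_{\mathcal C}(-z_{k-1}),\qquad z_k=z_{k-1}+\alpha_kF(x_k,\xi_k),\qquad \bar x_k=\frac1k\sum_{i\le k}x_i .$$
Let $\mathcal T=\mathcal N_{\mathcal C}(x^*)^\perp$ and $r=\dim\mathcal T$. For a polyhedron, $\mathcal T$ is the critical tangent space of [1]. Let $P$ be the orthogonal projector onto $\mathcal T$, and $Q=I-P$. The following conditions are in force throughout the paper.

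**Assumption 2.1.** The set $\mathcal C$ is compact and convex, $f$ is continuous, and:

1. $\sup_{x\in\mathcal C}\mathbb E\|F(x,\xi)\|^4<\infty$. For some matrix $H$ and all $x\in\mathcal C$,
$$\mathbb E\|F(x,\xi)-F(x^*,\xi)\|^2+\|f(x)-f(x^*)-H(x-x^*)\|\lesssim\|x-x^*\|^2.$$
2. $-f(x^*)\in\operatorname{ri}\mathcal N_{\mathcal C}(x^*)$.
3. $r\ge1$, the reduced Jacobian $G=PH|_{\mathcal T}$ satisfies $G+G^T\succ0$, and $\Sigma=\operatorname{Cov}(PF(x^*,\xi))$ is positive definite on $\mathcal T$.
4. $\langle f(x),x-x^*\rangle>0$ for $x\in\mathcal C\setminus\{x^*\}$.

Conditions 1–3 are those of [1], read for a general convex set, with a fourth moment and nondegenerate noise added. Condition 4 takes the place of convexity of the objective in [2].

Put $\mathcal D=\mathcal C-x^*$ and $\ell(d)=\langle f(x^*),d\rangle$. The *contact profile* is
$$g(y)=\min\{\ell(d):d\in\mathcal D,\ Pd=y\}\quad(y\in\mathcal T),\qquad \bar g(t)=\sup_{\|y\|\le t}g(y).$$
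It is convex and nonnegative, and $g(0)=0$. It is finite near $0$, since otherwise $P\mathcal D$ would have a nonzero normal at $0$, lying in $\mathcal T\cap\mathcal N_{\mathcal C}(x^*)=\{0\}$. For a polyhedron, $g$ vanishes near $0$.

Let $\varepsilon_k^*=PF(x^*,\xi_k)$, and define the linear recursion
$$U_1=0,\qquad U_{k+1}=(I-\alpha_kG)U_k-\alpha_k\varepsilon_k^*.$$
With $k^+=k+\lceil1/\alpha_k\rceil$, the non-ergodic and ergodic expansions are
$$\max_{k\le j\le k^+}\|x_j-x^*-U_j\|=o_P(\sqrt{\alpha_k}),\tag{N}$$
$$\max_{j\le k}\Big\|\sum_{i\le j}(x_i-x^*+G^{-1}\varepsilon_i^*)\Big\|=o_P(\sqrt k).\tag{E}$$
It is classical that $U_k/\sqrt{\alpha_k}\xrightarrow{d}\mathcal N(0,\tilde\Sigma)$, where $G\tilde\Sigma+\tilde\Sigma G^T=\Sigma$ [13, Theorem 3.3.1]. Hence (N) and (E) give, respectively,
$$\frac{x_k-x^*}{\sqrt{\alpha_k}}\xrightarrow{d}\mathcal N(0,\tilde\Sigma),\qquad \sqrt k(\bar x_k-x^*)\xrightarrow{d}\mathcal N(0,\Gamma),\quad\Gamma=G^{-1}\Sigma G^{-T}.\tag{2}$$
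These are the two limits used in [1]. Our $\Gamma$ differs from the formula printed there in that $H$ is compressed to $\mathcal T$ before inversion and the last factor is transposed.

### 2.1 Reduction to the tangent space

Let $w_k=-z_{k-1}-x^*$ and $d_k=x_k-x^*=\Pi_{\mathcal D}(w_k)$. Define
$$u_k=Pw_k,\quad v_k=\frac{u_k}{\alpha_k},\quad y_k=Pd_k,\quad q_k=\|d_k\|^2+\ell(d_k),\quad A_k=\frac{k\alpha_k}{1-\beta},$$
$$\varepsilon_k=P[F(x_k,\xi_k)-f(x_k)],\qquad V(w)=\max_{d\in\mathcal D}\{\langle w,d\rangle-\tfrac12\|d\|^2\},\qquad V_k=V(w_k).$$

**Lemma 2.1.** (a) We have $\|Qd\|\lesssim\ell(d)$ on $\mathcal D$, $\|d_k\|^2\le2V_k$, and
$$\mathbb E_kV_{k+1}\le V_k-c\alpha_kq_k+K\alpha_k^2,\tag{3}$$
$$u_{k+1}=u_k-\alpha_k(Gy_k+e_k+\varepsilon_k),\qquad\|e_k\|\lesssim\|y_k\|^2+\ell(d_k).\tag{4}$$

(b) Almost surely, $\sum\alpha_kq_k<\infty$, $w_k+A_kf(x^*)=O(\sqrt{A_k})$ and $x_k\to x^*$. In particular $u_k=O(\sqrt{A_k})$ a.s., and $\mathbb E\|\varepsilon_k-\varepsilon_k^*\|^2\to0$.

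(c) The point $y_k$ maximizes $\langle u_k,y\rangle-\frac12\|y\|^2-h_k(y)$, with value $V_k$. Here $h_k$ is convex, and eventually $(1-\delta_k)A_kg\le h_k\le(1+\delta_k)A_kg$ with $\delta_k\to0$. Eventually,
$$\langle u_k,y_k\rangle\ge V_k+\tfrac12\|d_k\|^2+\tfrac12A_k\ell(d_k)\ge\|y_k\|^2+\tfrac12A_kg(y_k),\tag{5}$$
$$V_k\ge t\|u_k\|-\tfrac12t^2-2A_k\bar g(t)\qquad\text{for all }t\ge0.\tag{6}$$

*Proof.* By condition 2, $-f(x^*)+e\in\mathcal N_{\mathcal C}(x^*)$ for all small $e\in\mathcal T^\perp$. This gives $\|Qd\|\lesssim\ell(d)$. Since $Pf(x^*)=0$, condition 1 gives (4). For small $d\in\mathcal D$,
$$\langle f(x^*+d),d\rangle\ge\ell(d)+c\|Pd\|^2-K\|d\|\|Qd\|-K\|d\|^3\gtrsim\|d\|^2+\ell(d).$$
Condition 4 and compactness extend the resulting bound to all of $\mathcal D$. The gradient $\nabla V=\Pi_{\mathcal D}$ is 1-Lipschitz, so (3) follows. As $0\in\mathcal D$, the projection inequality gives $\|\nabla V\|^2\le2V$.

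By the Robbins–Siegmund theorem (stated in the Appendix), $V_k$ converges and $\sum\alpha_kq_k<\infty$. The noise series in $w_k$ converges, and $\sum_{i<k}\alpha_i\|d_i\|=O(\sqrt{A_k})$ by Cauchy–Schwarz. Hence $w_k+A_kf(x^*)=O(\sqrt{A_k})$.

Set
$$h_k(y)=\min\{\tfrac12\|Qd\|^2-\langle Qw_k,d\rangle:d\in\mathcal D,\ Pd=y\}.$$
The minimized expression differs from $A_k\ell(d)$ by $O(\sqrt{A_k})\|Qd\|\le\delta_kA_k\ell(d)$. This proves the bounds on $h_k$. Evaluating the expression at $d_k$ gives (5), and testing $y=tu_k/\|u_k\|$ gives (6).

Finally, $\sum\alpha_k/A_k=\infty$ forces $\liminf A_k\|d_k\|^2=0$. Since $V_k\le\|u_k\|\|d_k\|$ eventually, the limit of $V_k$ is zero. Thus $d_k\to0$, and bounded convergence gives the last claim in (b). ∎

We call random variables $R_k\ge1$ *$\gamma$-logarithmic* if
$$\mathbb E\max_{j\in I}R_j\lesssim\log\Big(2+\sum_{j\in I}\gamma_j\Big)$$
for all finite intervals $I$ of sufficiently large integers. Lemma 5.1 produces such bounds from a drift inequality.

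**Lemma 2.2.** If $g(y)=o(\|y\|^2)$, then a.s.
$$V_k=o(A_k\|y_k\|^2),\qquad\|u_k\|^2=o(A_kV_k),\qquad\sum_{i\le k}q_i=o(\sqrt k).\tag{7}$$
Suppose further that $g(y)=O(\|y\|^p)$ with $p\in(2,4]$. Put $\theta_k=\alpha_k+A_k\alpha_k^{p/2}$ and $\gamma_k=\alpha_k^2/\theta_k$. Then eventually $\|u_k\|\lesssim\theta_k\alpha_k^{-1/2}R_k^2$, with $R$ $\gamma$-logarithmic.

*Proof.* Taking $t=2\|y_k\|$ in (6) and using $V_k\le\|u_k\|\|y_k\|$ gives
$$V_k\le2\|y_k\|^2+2A_k\bar g(2\|y_k\|).\tag{8}$$
This proves the first relation, which also reads $V_k/k=o(\alpha_k\|y_k\|^2)$. For any fixed $M$, taking $t=M\|u_k\|/A_k\to0$ in (6) gives $V_k\ge(M-o(1))\|u_k\|^2/A_k$, which proves the second.

By (3) and the first relation, $W_k=k^{\beta-1/2}V_k$ eventually satisfies
$$\mathbb E_kW_{k+1}\le W_k-cq_k/\sqrt k+Kk^{-\beta-1/2}.$$
So $\sum q_k/\sqrt k<\infty$, and Kronecker's lemma gives the third.

Now put $S_k=V_k/\theta_k$ and $\eta_k=\|y_k\|^2/\alpha_k$. By (8), eventually $S_k\lesssim\eta_k+\eta_k^{p/2}\lesssim(1+\eta_k)^2$. Since $\theta_k/\theta_{k+1}=1+O(1/k)$, (3) and the first relation give, eventually,
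$$\mathbb E_kS_{k+1}\le S_k+\gamma_k(K-c\eta_k)\le S_k+\gamma_k(K'-c'\sqrt{S_k}).$$
The function $\sqrt{1+V/\theta}$ is $\theta^{-1/2}$-Lipschitz because $\|\nabla V\|^2\le2V$. This gives the fourth moment condition of Lemma 5.1. Also $1/k\lesssim\gamma_k\le\alpha_k$. Hence $V_k\le\theta_kR_k^2$ eventually, and (6) with $t=\sqrt{\alpha_k}$ bounds $u_k$. ∎

Both necessity proofs use the next observation.

**Lemma 2.3.** If $g(y)$ is not $o(\|y\|^p)$, then for infinitely many $k$ there is a unit vector $n_k\in\mathcal T$ with
$$kg(y)\ge c\max\{0,\ k^{1/p}\langle n_k,y\rangle-1\}\qquad\forall y\in\mathcal T.$$

*Proof.* Since $\bar g$ is nondecreasing, for infinitely many $k$ there is $y'$ with $\|y'\|\le k^{-1/p}$ and $g(y')\ge c/k$. A subgradient $s$ at $y'$ satisfies $\langle s,y'\rangle\ge c/k$, so $\|s\|\ge ck^{1/p-1}$. Take $n_k=s/\|s\|$ and use $g(y)\ge\max\{0,\langle s,y-y'\rangle\}$. ∎

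### 2.2 The last iterate

**Theorem 2.1.** The expansion (N) holds if and only if $g(y)=o(\|y\|^{2/\beta})$.

*Proof. Sufficiency.* Apply Lemma 2.2 with $p=2/\beta$, for which $\theta_k\asymp\gamma_k\asymp\alpha_k$. Then $u_k/\sqrt{\alpha_k}$ is tight. Fix $t>0$ and choose $m=m(k)$ with $\sum_{m\le i<k}\alpha_i\to t$. The lemma also gives $\max_{m\le j\le k^+}\|u_j\|=O_P(\sqrt{\alpha_k})$.

By Lemma 2.1(c), $y_j$ minimizes $\frac12\|y-u_j\|^2+h_j(y)$. Compare with $y=u_j$ and use (5). Uniformly on $m\le j\le k^+$,
$$\|y_j-u_j\|^2\le4A_jg(u_j)=o_P(\alpha_k),\qquad\|e_j\|+\|Qd_j\|\lesssim\|u_j\|^2=O_P(\alpha_k).$$
The difference $\Delta_j=u_j-U_j$ obeys
$$\Delta_{j+1}=(I-\alpha_jG)\Delta_j-\alpha_j\big[G(y_j-u_j)+e_j+\varepsilon_j-\varepsilon_j^*\big].$$
By these bounds and Doob's inequality, the partial sums of the forcing term over the window are uniformly $o_P(\sqrt{\alpha_k})$. Since $\|I-\alpha_jG\|\le1-c\alpha_j$ for large $j$, summation by parts gives
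$$\max_{k\le j\le k^+}\|\Delta_j\|\le e^{-ct}\|\Delta_m\|+o_P(\sqrt{\alpha_k}).$$
The sequence $\Delta_j/\sqrt{\alpha_j}$ is tight and $\alpha_m/\alpha_k\to1$. Letting $k\to\infty$ and then $t\to\infty$ proves (N).

*Necessity.* Suppose that (N) holds and that $g(y)$ is not $o(\|y\|^{2/\beta})$. Put $\lambda_k=u_k-y_k$. By (5), eventually
$$\langle\lambda_k,y_k\rangle\ge\tfrac12A_kg(y_k)\ge0.\tag{9}$$
By (N), $y_j-U_j$ and $Qd_j$ are uniformly $o_P(\sqrt{\alpha_k})$ on $k\le j\le k^+$, and hence so is $e_j$. Comparing (4) with the recursion for $U$ gives $\lambda_{k^+}-\lambda_k=o_P(\sqrt{\alpha_k})$. Then (9) at time $k^+$ yields
$$\langle\lambda_k,y_{k^+}\rangle\ge-o_P(\alpha_k).\tag{10}$$

Let $k$ run through the indices of Lemma 2.3 with $p=2/\beta$. The vector $y_k/\sqrt{\alpha_k}$ has a nondegenerate normal limit on $\mathcal T$. By (9) and Lemma 2.3, there are therefore $\mathcal F_k$-measurable events, of probability bounded away from zero, on which $\|y_k\|\le K\sqrt{\alpha_k}$ and $\|\lambda_k\|\ge c\sqrt{\alpha_k}$. Moreover, (N) gives
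$$y_{k^+}=e^{-G}y_k+\sqrt{\alpha_k}\,(\zeta_k+o_P(1)),$$
where $\zeta_k$ is independent of $\mathcal F_k$ and has a nondegenerate normal limit. So $\langle\lambda_k,y_{k^+}\rangle\le-c\alpha_k$ with probability bounded away from zero. This contradicts (10). ∎

Below the threshold $2/\beta$, we need a second Lyapunov function.

**Lemma 2.4.** Let $g(y)=o(\|y\|^2)$. Let $L:\mathcal T\to\mathbb R$ be positively homogeneous of degree 2, and smooth and positive away from $0$. Suppose that eventually
$$\langle\nabla L(v_k),Gy_k+e_k\rangle\ge\langle v_k,y_k\rangle-1.\tag{11}$$
Let $\gamma_k\downarrow0$ satisfy $\sum\gamma_k=\infty$, $\sum\gamma_k^2<\infty$, and $\gamma_k/\alpha_k+k\bar g(\sqrt{\gamma_k})\le K_0$ for large $k$. Then eventually $\|v_k\|\lesssim\gamma_k^{-1/2}R_k$, with $R$ $\gamma$-logarithmic. The constants depend on $(\gamma_k)$ only through $K_0$.

*Proof.* By (5) and (6) with $t=\sqrt{\gamma_k}$, eventually $\langle v_k,y_k\rangle\ge\sqrt{\gamma_k}\|v_k\|-K$. By (5) and (7), $\|v_k\|^2/k=o(\langle v_k,y_k\rangle)$. The gradient $\nabla L$ is Lipschitz and $(\alpha_k/\alpha_{k+1})^2\le1+3/k$. So (4) and (11) give, eventually,
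$$\mathbb E_kL(v_{k+1})\le L(v_k)-\tfrac12\langle v_k,y_k\rangle+K\le L(v_k)-\tfrac12\sqrt{\gamma_k}\|v_k\|+K'.$$
The function $\sqrt{1+\gamma L}$ is $K\sqrt\gamma$-Lipschitz. Apply Lemma 5.1 to $S_k=\gamma_kL(v_k)$. ∎

We say that $\mathcal C$ has *contact of order $p>1$* if $t^{-p}g(ty)\to g_0(y)$ as $t\downarrow0$, where $g_0$ is finite and strictly convex. By convexity the convergence is locally uniform, so $g(y)\asymp\|y\|^p$ near $0$. Let $\psi$ be the convex conjugate of $g_0/(1-\beta)$. It is $C^1$ and positively homogeneous of degree $p'=p/(p-1)$, and $\|\nabla\psi(v)\|\asymp\|v\|^{1/(p-1)}$.

**Theorem 2.2.** Suppose that $\mathcal C$ has contact of order $p$.

(a) If $2<p<2/\beta$, then
$$k^{1/p}(x_k-x^*)\xrightarrow{d}\nabla\psi(X),$$
where $X$ has the unique invariant law of the diffusion $dX_t=-G\nabla\psi(X_t)\,dt+\Sigma^{1/2}dB_t$ on $\mathcal T$. The limit is not normal. If $\Sigma=\tau(G+G^T)$, then $X$ has density proportional to $e^{-\psi/\tau}$.

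(b) If $1<p<2$, then $k^{(1-\beta)/(p-1)}(x_k-x^*)$ converges a.s. to a random vector that is a.s. nonzero.

*Proof.* Put $t_k=\|v_k/k\|^{1/(p-1)}$, which tends to zero by Lemma 2.1(b). From (4) and (5), eventually
$$\|y_k\|\lesssim t_k,\qquad\|e_k\|+\|Qd_k\|=o(\|y_k\|).\tag{12}$$
If $v_k\ne0$, then $y_k/t_k$ maximizes
$$y\mapsto\Big\langle\frac{v_k}{\|v_k\|},y\Big\rangle-\frac{t_k^{2-p}}{2k\alpha_k}\|y\|^2-\frac{h_k(t_ky)}{k\alpha_kt_k^p}.$$
The last fraction converges locally uniformly to $g_0(y)/(1-\beta)$. The coefficient of $\|y\|^2$ tends to zero if $p<2$. If $2<p<2/\beta$, it tends to zero along the indices with $\|v_k\|\ge\eta k^{1/p}$, for each $\eta>0$. In these situations, strict convexity of $g_0$ gives
$$y_k=\nabla\psi(v_k/k)+o(t_k).\tag{13}$$

(a) On the unit sphere of $\mathcal T$ we have $\langle\nabla(\psi^{2/p'}),G\nabla\psi\rangle>0$, since $G+G^T\succ0$. Approximate $\psi^{2/p'}$ there in $C^1$ by a smooth function, extend it 2-homogeneously, and multiply by a constant. This produces a function $L$ as in Lemma 2.4 with
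$$\langle\nabla L(v),G\nabla\psi(v)\rangle\ge2\|v\|\|\nabla\psi(v)\|.\tag{14}$$
When $\|v_k\|\ge\eta k^{1/p}$, inequality (11) eventually follows from (12)–(14). Otherwise both inner products in (11) are $O(\eta^{p'})$, so (11) holds for a small fixed $\eta$. Lemma 2.4 with $\gamma_k=k^{-2/p}$ gives, eventually,
$$\|v_k\|\lesssim k^{1/p}R_k.\tag{15}$$

Thus $X_k=k^{-1/p}v_k$ is tight. By (4), with deterministic $a_k=1+O(1/k)=1+o(\gamma_k)$,
$$X_{k+1}=a_k\big[X_k-\gamma_kk^{1/p}(Gy_k+e_k)-\sqrt{\gamma_k}\,\varepsilon_k\big].$$
Use (13) when $\|X_k\|\ge\eta$, use (12) otherwise, and let $\eta\downarrow0$. This shows that $k^{1/p}y_k-\nabla\psi(X_k)\to0$ along any indices on which $X_k$ is bounded. By (14), the generator of the diffusion sends $L$ to at most $K-c\|\cdot\|^{p'}$. Lemma 5.2 now gives $X_k\xrightarrow{d}X$. The component $Qd_k$ is negligible by (12), so the stated convergence follows.

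An invariant law of a diffusion with constant nondegenerate noise and locally bounded drift has a positive continuous density [16]. Hence $\mathbb P(\|\nabla\psi(X)\|\le t)\asymp t^{r(p-1)}$ as $t\downarrow0$. A normal law on $\mathcal T$ gives these small balls either no mass or mass $\gtrsim t^r$, so the limit is not normal.

If $\Sigma=\tau(G+G^T)$, the probability flux of $\rho=e^{-\psi/\tau}$ is $\frac\tau2(G-G^T)\nabla\rho$. It is divergence-free, so $\rho$ is invariant.

(b) Let $b=1/(p-1)>1$. By (12) and $u_k=O(\sqrt{A_k})$, eventually
$$\alpha_k\|Gy_k+e_k\|\le\varrho_k\|u_k\|,\qquad\varrho_k=\alpha_kA_k^{-1-(b-1)/4},\qquad\sum_k\varrho_k<\infty.$$
Since $\sum\alpha_k\varepsilon_k$ converges, Gronwall's inequality shows that $u_k$ is bounded and converges to some $u_\infty$. By (12) and (13),
$$k^{(1-\beta)b}d_k\to\nabla\psi(u_\infty/\alpha_0).$$

It remains to show that $u_\infty\neq0$. Put $\sigma_k=\alpha_k\sqrt k$ and $N_k=\sum_{i\ge k}\alpha_i\varepsilon_i$. Doob's inequality gives $\sup_{j\ge k}\|N_j\|=O_P(\sigma_k)$. On $\{u_\infty=0\}$, eventually
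$$\sup_{j\ge k}\|u_j-N_j\|\le\Big(\sum_{i\ge k}\varrho_i\Big)\sup_{j\ge k}\|u_j\|,$$
so $u_k-N_k=o_P(\sigma_k)$ on that event. But $N_k/\sigma_k=\zeta_k+o_P(1)$, where $\zeta_k=\sigma_k^{-1}\sum_{i\ge k}\alpha_i\varepsilon_i^*$ is independent of $u_k$ and has a nondegenerate normal limit. Therefore
$$\mathbb P(u_\infty=0)\le\limsup_k\mathbb P(\|\zeta_k-u_k/\sigma_k\|\le\eta)\lesssim\eta^r$$
for every $\eta>0$. ∎

### 2.3 The averaged iterate

**Theorem 2.3.** (a) If $G$ is symmetric, then (E) holds if and only if $g(y)=o(\|y\|^2)$.

(b) For arbitrary $G$, (E) holds if $\mathcal C$ has contact of order $p>2$, or if $g(y)=O(\|y\|^p)$ for some $p>1+1/\beta$. It fails if $g(y)\gtrsim\|y\|^2$ near $0$. In particular, under contact of order $p$, (E) holds if and only if $p>2$.

*Proof. Sufficiency.* By (4),
$$d_i+G^{-1}\varepsilon_i^*=Qd_i+G^{-1}\Big[\frac{u_i-u_{i+1}}{\alpha_i}-e_i-(\varepsilon_i-\varepsilon_i^*)\Big].$$
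The partial sums of $Qd_i$ and $e_i$ are $o(\sqrt k)$ by (7). Those of $\varepsilon_i-\varepsilon_i^*$ are $o_P(\sqrt k)$ by Doob's inequality. Since $\alpha_i^{-1}-\alpha_{i-1}^{-1}\le(i\alpha_i)^{-1}$, summation by parts bounds the remaining partial sums by a constant times
$$\Xi_k=\sum_{j:\,2^j\le k+1}\ \max_{2^j\le i<2^{j+1}}\|v_i\|.$$
It suffices to prove $\Xi_k=o_P(\sqrt k)$.

Suppose $g(y)=O(\|y\|^p)$ with $p>1+1/\beta$. We may take $p\le4$, and Lemma 2.2 gives
$$\|v_i\|\lesssim(i^{\beta/2}+i^{1-\beta(p-1)/2})R_i^2.$$
Both exponents are below $\frac12$, and the maximum of $R_i$ over $i\le2k+2$ is $O_P(\log k)$. So $\Xi_k=o_P(\sqrt k)$. This covers contact of order $p\ge2/\beta$. For contact of order $p\in(2,2/\beta)$, use (15) in the same way.

Now let $G$ be symmetric and $g(y)=o(\|y\|^2)$. With $L(v)=\langle v,G^{-1}v\rangle$,
$$\mathbb E_kL(u_{k+1})\le L(u_k)-2\alpha_k\langle u_k,y_k\rangle+K\alpha_kq_k(1+L(u_k))+K\alpha_k^2.$$
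By Robbins–Siegmund, $L(u_k)$ converges and $\sum\alpha_k\langle u_k,y_k\rangle<\infty$. By (5) and (7), $\sum\|u_k\|^2/k<\infty$, so $u_k\to0$. By (5), $\|v_k\|\|e_k\|\lesssim\|u_k\|\langle v_k,y_k\rangle$, and therefore (11) holds.

For any $M\ge1$, Lemma 2.4 applies with $\gamma_k=M/k$ and $K_0=1$. Each dyadic block has $\gamma$-sum at most $M$. Hence $\Xi_k$ is at most an a.s. finite variable not depending on $k$, plus a variable with mean $\lesssim\sqrt{k/M}\,\log(2+M)$. Letting $M\to\infty$ proves the claim.

*Necessity.* Suppose that (E) holds, that $g(y)$ is not $o(\|y\|^2)$, and that either $G$ is symmetric or $g(y)\gtrsim\|y\|^2$ near $0$. Write $\sigma=\alpha_k\sqrt k$ and $\mathcal E_k=\sum_{i\ge k}\alpha_iq_i$. For $k\le j\le2k$ put
$$Y_j=\sum_{k\le i<j}\alpha_iy_i,\qquad b_j=-\sum_{k\le i<j}\alpha_i(Gy_i+\varepsilon_i),\qquad J=\sum_{k\le j<2k}\alpha_j\langle u_j,y_j\rangle.$$
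By (E) and summation by parts,
$$\max_j\|b_j\|=o_P(\sigma),\qquad\max_j\|Y_j\|=O_P(\sigma),\qquad Y_{2k}=\sigma(\zeta_k+o_P(1)).$$
Here $\zeta_k$ is independent of $\mathcal F_k$ and has a nondegenerate normal limit.

**Step 1: an upper bound on $J$.** We have $u_j=u_k+b_j-\sum_{k\le i<j}\alpha_ie_i$. After exchanging sums, the last term contributes
$$-\sum_i\alpha_i\langle e_i,Y_{2k}-Y_{i+1}\rangle=O_P(\sigma)\mathcal E_k$$
to $J$. If $G$ is symmetric, expanding $L(b_{2k})\ge0$ gives
$$2\sum_j\alpha_j\langle b_j,y_j\rangle\le-2\sum_j\alpha_j\langle G^{-1}b_j,\varepsilon_j\rangle+\sum_j\alpha_j^2L(Gy_j+\varepsilon_j).$$
The martingale on the right is $o_P(\sigma^2)$, as is seen by stopping when $\|b_j\|>\eta\sigma$ and letting $\eta\downarrow0$. By the law of large numbers, the last sum is at most $K\sigma^2$ with probability tending to one.

If instead $g(y)\gtrsim\|y\|^2$, then (5) gives $\|y_j\|\lesssim\|u_j\|/A_j$. Hence $\sum_j\alpha_j\langle b_j,y_j\rangle=o_P(\sigma)(\|u_k\|+\sigma+\mathcal E_k)$.

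In both cases, with probability tending to one,
$$J\le\sigma\langle u_k,\zeta_k\rangle+o_P(\sigma)\|u_k\|+O_P(\sigma)\mathcal E_k+K\sigma^2.\tag{16}$$

**Step 2: $\mathcal E_k=o_P(\sigma)$.** By (16) and Lemma 2.1(b), $J=O_P(\sigma\sqrt{A_k})$. Since $\langle u_j,y_j\rangle\ge V_j$ and $\sum_{k\le j<2k}\alpha_j\asymp A_k$, we get $\min_{k\le j<2k}V_j=o_P(\sigma)$. Sum (3) from the first $j\in[k,2k)$ with $V_j\le\eta\sigma$. This gives
$$\mathbb E[\mathcal E_{2k};\ \text{such a }j\text{ exists}]\lesssim\eta\sigma+\sigma^2.$$
Thus $\mathcal E_{2k}=o_P(\sigma)$. Applying this at $\lfloor k/2\rfloor$ proves the claim.

**Step 3: a lower bound on $J$.** Let $k$ run through the indices of Lemma 2.3 with $p=2$. By (5), for both $\iota=0$ and $\iota=1$,
$$J\ge\iota c\,(\sigma\langle n_k,Y_{2k}\rangle-\sigma^2).$$
One of the two vectors $a=u_k/\sigma-\iota cn_k$ has norm at least $c/2$. Choose it $\mathcal F_k$-measurably. Combine the last display with (16) and Step 2, and divide by $\sigma^2\|a\|$. We obtain $\langle a/\|a\|,\zeta_k\rangle\ge-K'$ with probability tending to one. This is impossible, since $\zeta_k$ is independent of $a$ and has a nondegenerate normal limit. ∎

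Part (a) covers optimization problems and every SVIP with $r=1$. Since $1+1/\beta<3$, part (b) covers every profile with $g(y)=O(\|y\|^3)$, for all $\beta\in(\frac12,1)$. For nonsymmetric $G$ and profiles outside the cases listed in (b), we have not proved that the threshold is still $2$.

## 3 Estimator for the covariance matrix

The plug-in method of [1] uses estimators $H_k$ of $H$ and $\Sigma_k$ of $\operatorname{Cov}F(x^*,\xi)$. Under Assumption 3.1 of [1], their consistency needs only $x_k\to x^*$ a.s., which Lemma 2.1 provides. However, $P$ is estimated there from the active constraints, and a general convex set has no such list.

We replace this step by a finite difference, using the classical link between curvature and the derivative of the projection [18]. Let
$$\hat z_k=\bar x_k-\frac1k\sum_{i\le k}F(x_i,\xi_i),\qquad s_k=k^{-1/8}.$$
Let $M_k$ have $j$-th column $[\Pi_{\mathcal C}(\hat z_k+s_k\mathbf e_j)-\Pi_{\mathcal C}(\hat z_k)]/s_k$, where $\mathbf e_j$ is the $j$-th coordinate vector. Let $P_k$ be the spectral projector of $(M_k+M_k^T)/2$ for the eigenvalues above $\frac12$.

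**Theorem 3.1.** If $g(y)=o(\|y\|^2)$, then $P_k\to P$ in probability.

*Proof.* For small $h$, let $d=\Pi_{\mathcal D}(h-f(x^*))$. Then $\|d\|\le\|h\|$. The projection inequality tested at $0$ gives $\|Qd\|\lesssim\ell(d)\le\|h\|^2$.

Choose $d'\in\mathcal D$ with $Pd'=Ph$ and $\ell(d')=g(Ph)$. The projection inequality tested at $d'$ gives
$$\|Ph-Pd\|^2\le g(Ph)+O(\|h\|^3)=o(\|h\|^2).$$
So $\Pi_{\mathcal C}$ is differentiable at $z^*=x^*-f(x^*)$, with derivative $P$. By (7) and Cauchy–Schwarz, $\hat z_k-z^*=O_P(k^{-1/4})=o_P(s_k)$. Hence $M_k\to P$, and so $P_k\to P$. ∎

If $\mathcal N_{\mathcal C}(x^*)$ is a ray, the projector onto $z_k^\perp$ is also consistent, whatever the profile, by Lemma 2.1(b).

Now let $P_k$, $H_k$, $\Sigma_k$ be any consistent estimators, with $P_k$ an orthogonal projector. Compute $\Gamma_k$ and $\tilde\Sigma_k$ on the range of $P_k$ from the formulas in Section 2, and extend them by zero. Let $\chi_k$ be the $\omega$-quantile of the $\chi^2$ law with $\operatorname{rank}P_k$ degrees of freedom. The ergodic and non-ergodic regions of nominal level $\omega$ are
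$$\mathcal R_k^E=\{x:(\bar x_k-x)^T(\Gamma_k+I-P_k)^{-1}(\bar x_k-x)\le\chi_k/k\},$$
$$\mathcal R_k^N=\{x:(x_k-x)^T(\tilde\Sigma_k+I-P_k)^{-1}(x_k-x)\le\alpha_k\chi_k\}.$$

**Theorem 3.2.** Under (E), $\mathbb P(x^*\in\mathcal R_k^E)\to\omega$. Under (N), $\mathbb P(x^*\in\mathcal R_k^N)\to\omega$. Under contact of order $p$, the limiting coverage probabilities are as follows.

| Order of contact | Error of $x_k$ | $\mathcal R_k^E$ | $\mathcal R_k^N$ |
|---|---|---|---|
| $p>2/\beta$ | $k^{-\beta/2}$ | $\omega$ | $\omega$ |
| $2<p<2/\beta$ | $k^{-1/p}$ | $\omega$ | $1$ |
| $1<p<2$ | $k^{-(1-\beta)/(p-1)}$ | $0$ if $p>3-2\beta$; $1$ if $p<3-2\beta$ | $0$ if $p>2/\beta-1$; $1$ if $p<2/\beta-1$ |

*Proof.* The inverted matrices converge to the positive definite matrices $\Gamma+Q$ and $\tilde\Sigma+Q$. The first two claims then follow from (2), and the first two rows from Theorems 2.1–2.3.

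For the last row, put $a=(1-\beta)/(p-1)$. By Theorem 2.2(b), $k^a(x_k-x^*)\to\zeta\neq0$ a.s. If $a<\frac12$, then $k^a(\bar x_k-x^*)\to\zeta/(1-a)$. If $a>\frac12$, then $\sqrt k(\bar x_k-x^*)\to0$. For the last iterate, compare $a$ with $\beta/2$. ∎

## 4 Examples

Let $\mathcal C$ be the unit $\ell_p$ ball in $\mathbb R^n$, with $p>1$ and $n\ge2$. Let
$$F(x,\xi)=H(x-\mathbf e_1)-\mathbf e_1+\xi,\qquad H+H^T\succ0,\qquad\xi\sim\mathcal N(0,I).$$
Assumption 2.1 holds with $x^*=\mathbf e_1$ and $\mathcal T=\mathbf e_1^\perp$. The profile is $g(y)=1-(1-\|y\|_p^p)^{1/p}$, so the contact has order $p$, with $g_0(y)=\|y\|_p^p/p$.

Take $\beta=0.81$, the value used in the experiments of [1]. The thresholds $3-2\beta$, $2/\beta-1$ and $2/\beta$ are about $1.38$, $1.47$ and $2.47$.

- For $p=3$, both regions are asymptotically exact.
- For $p=9/4$, only the ergodic region is exact. With $n=2$ and $H=I$, the tangential limit of $k^{1/p}(x_k-x^*)$ has density proportional to
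$$|y|^{p-2}\exp\Big(-\frac{2(p-1)|y|^p}{p(1-\beta)}\Big).$$
This density has two modes and vanishes at the solution.
- For $p=3/2$, both regions miss $x^*$ with probability tending to one.

For a nonsmooth example, let $\mathcal C$ be the closed convex hull of the points $(\pm2^{-j},16^{-j})$, $j\ge0$, and let $F(x,\xi)=x+\mathbf e_2+\xi$. Corners accumulate at $x^*=0$, so the boundary is not a $C^1$ manifold in any neighborhood of the solution. Nevertheless $g(y)\le16y^4$ near $0$, and both regions are asymptotically exact for every $\beta\in(\frac12,1)$.

## 5 Appendix

We use the Robbins–Siegmund theorem [19] in the following form. Let $W_k,a_k,b_k,c_k\ge0$ be adapted, with $\sum(a_k+b_k)<\infty$ a.s. If eventually $\mathbb E_kW_{k+1}\le(1+a_k)W_k+b_k-c_k$, then a.s. $W_k$ converges and $\sum c_k<\infty$. The finitely many violations are absorbed into $b_k$.

The first lemma is a drift estimate in the spirit of [12].

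**Lemma 5.1.** Let $\gamma_k>0$ with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Let $S_k\ge0$ be adapted and integrable, and put $Z_k=\sqrt{1+S_k}$ and $m_k=Z_{k+1}-\mathbb E_kZ_{k+1}$. Suppose that for some $B\ge1$ we have $\mathbb E_km_k^4\le B\gamma_k^2$ and, eventually,
$$\mathbb E_kS_{k+1}\le S_k+\gamma_k(B-\sqrt{S_k}/B).$$
Then eventually $Z_k\le R_k$, where $R$ is $\gamma$-logarithmic with a constant depending only on $B$.

*Proof.* Discard finitely many indices so that $\gamma_k\le1$. Put $c=1/(8B)$ and $M=2B^2+2$. By concavity, eventually
$$\mathbb E_kZ_{k+1}-Z_k\le\gamma_k\frac{B-\sqrt{S_k}/B}{2Z_k}.$$
The right side is at most $B\gamma_k$, and at most $-2c\gamma_k$ when $Z_k>M$.

Let $\nu_k$ be $m_k1_{\{|m_k|\le1\}}$ minus its conditional mean. Then $|\nu_k|\le2$ and $\mathbb E_k\nu_k^2\le\sqrt B\gamma_k$. By Borel–Cantelli, eventually $m_k\le\nu_k+B\gamma_k^2\le\nu_k+c\gamma_k$. Therefore, eventually,
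$$Z_{k+1}\le Z_k+\nu_k-c\gamma_k+(B+1)1_{\{Z_k\le M\}}.$$
By the martingale strong law, $\sum(\nu_k-c\gamma_k)=-\infty$ a.s., so $Z_k\le M$ infinitely often. Summing from the last such time shows that eventually
$$Z_k\le R_k:=M+B+1+\max_{i\le k}\sum_{i\le l<k}(\nu_l-c\gamma_l).$$

Split the indices into consecutive blocks with $\gamma$-sums in $[1,2]$. Suppose $k$ lies in a given block and $i$ lies $h$ blocks earlier. The inner sum is then at most $2W_h-c(h-1)$, where $W_h$ is the largest absolute partial sum of $\nu$ over these $h+1$ blocks.

For $|s|\le\frac12$ we have $\mathbb E_ke^{s\nu_k}\le\exp(s^2\sqrt B\gamma_k)$. With $s=c/(16\sqrt B)$, Doob's inequality gives $\mathbb Ee^{2sW_h}\le8e^{sc(h+1)/2}$. Summing over $h$ bounds the expected maximum of $e^{sR_k}$ over one block by a constant depending only on $B$. An interval $I$ meets at most $2+\sum_{j\in I}\gamma_j$ blocks, and Jensen's inequality gives the claim. ∎

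The second lemma follows the weak convergence method of [14].

**Lemma 5.2.** Let $\gamma_k\downarrow0$ with $\sum\gamma_k=\infty$. Let $X_k\in\mathcal T$ be adapted and tight, with
$$X_{k+1}=X_k-\gamma_k(b(X_k)+\rho_k)-\sqrt{\gamma_k}\,\varepsilon_k'.$$
Assume that:

1. the $\varepsilon_k'$ are martingale differences with $\mathbb E\|\varepsilon_k'-\varepsilon_k^*\|^2\to0$;
2. $\rho_k1_{\{\|X_k\|\le M\}}\to0$ a.s. for every $M$;
3. $b$ is continuous with at most linear growth, and the generator of $dX=-b(X)dt+\Sigma^{1/2}dB$ sends some coercive function, smooth outside a ball, to at most $-1$ outside a ball.

Then $X_k$ converges in distribution to the unique invariant law $\pi$ of this diffusion.

*Proof.* The diffusion is unique in law by Girsanov's theorem. It is strong Feller, and its transition laws $p_t(x,\cdot)$ are equivalent to Lebesgue measure. By the Foster–Lyapunov criterion [15], it has a unique invariant law $\pi$, and $p_t(x,\cdot)\to\pi$ in total variation for each $x$. This distance is continuous in $x$ and nonincreasing in $t$. By Dini's theorem, the convergence is uniform on compact sets.

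Let $\mathcal L$ be the set of weak limit points of the laws of $X_k$. It is tight. Fix $t$ and choose $m(k)$ with $\sum_{m(k)\le i<k}\gamma_i\to t$. On this window, the interpolated noise converges to $\Sigma^{1/2}B$, asymptotically independent of $X_{m(k)}$.

Until the path leaves a ball of radius $M$, the terms $\rho_i$ vanish uniformly. Gronwall's inequality bounds the stopped path in probability, independently of $M$. Hence the interpolated paths are tight, and every limit solves the stochastic differential equation.

Each $\mu\in\mathcal L$ therefore equals $\mu'p_t$ for some $\mu'\in\mathcal L$. Letting $t\to\infty$ and using the tightness of $\mathcal L$ gives $\mu=\pi$. ∎
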